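# Tangent Cones versus Radial Cones in the Regularity Conditions of Parametrized Programming

Claude

*Autonomous unpublished manuscript*

**Introduction.** The stability theory of the constraints $x\in B$, $g(x,a)\in C$ in Banach spaces rests on Robinson's condition $(R^r)$, which involves the radial tangent cones of the closed convex sets $B$ and $C$. Nguyen Dinh Hoa [14] uses it to estimate the Dini derivatives of the extremal value function. He also recalls from Penot [16] the weaker condition $(R)$, written with the closures of these cones, which suffices when the range space $Y$ is finite dimensional. We ask for exactly which sets $C$, and in which spaces $Y$, it suffices.

The known sufficient assumptions on $C$ are, in increasing generality, a nonempty interior [1, Section 2.3.4], the compactly epi-Lipschitzian property [4], and sequential normal compactness [12, 13]. The last two are compared in [7]. Other weakenings of $(R^r)$, such as those of [2], concern an individual problem rather than the set $C$.

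We show that $(R)$ implies $(R^r)$ for all $B$ and $g$ if and only if $C$ satisfies

$(Q)$ *if $D\supset C$ is closed and convex, $y\in D$ and $T_yD=Y$, then $y\in\operatorname{int}D$.*

When $(Q)$ fails, Kuhn–Tucker vectors and stability can be lost even if $g$ is affine and $(R)$ holds at every feasible point of every perturbed problem. We then determine how restrictive $(Q)$ is. It fails for $C=\{0\}$ in *every* infinite dimensional Banach space, so Penot's assumption on $Y$ cannot be weakened. For sets with a quasi-relative interior point, and for all closed convex sets in reflexive spaces, $(Q)$ means finite codimension and nonempty relative interior. In general, and already in $L^\infty[0,1]$, it is strictly weaker than sequential normal compactness.

The separable case can be handled with compact sets $B$. For arbitrary spaces we prove a one-sided strengthening of the Josefson–Nissenzweig theorem (Theorem 3.3), which we have not found in the literature. Its two-sided analogue is the separable quotient problem.

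Section I collects the tools and Section II describes the problem. Section III contains the fundamental lemma and Theorem 3.3. The characterization is proved in Section IV and compared with the earlier conditions in Section V. Section VI answers the same question for problems with $B=X$, when $C$ has a quasi-relative interior point.

**I. Preliminaries.** All spaces are real Banach spaces. We write $Y'$ for the dual of $Y$, $U_Y$ for its closed unit ball, and $t^+=\max(t,0)$.

1. **Tangent cones.** Let $D\subset Y$ be closed and convex and let $y\in D$. The radial tangent cone is $T^r_yD=\operatorname{cone}(D-y)$. Its closure is the tangent cone $T_yD$, and its polar is the normal cone $N_yD$. We call $y$ a *quasi-relative interior point* if $T_yD$ is a linear subspace. Such points exist if $D$ is separable [3] or centrally symmetric.

By the separation theorem, if $T_yD=Y$ and $\operatorname{int}D\ne\emptyset$, then $y\in\operatorname{int}D$. If $y\in D\setminus\operatorname{int}D$ and $\varepsilon>0$, then separating $D$ from a point close to $y$ gives $y^*\in Y'$ with

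$$\|y^*\|=1,\qquad y^*(d-y)\le\varepsilon\quad\text{for all }d\in D. \tag{1}$$

LEMMA 1.1 ([17, Lemma 1]). *Let $B_0\subset X$ be bounded, closed and convex, let $C\subset Y$ be closed and convex, and let $\Lambda\colon X\to Y$ be bounded and linear. Then $C-\Lambda B_0$ and its closure have the same interior.*

2. **Normal compactness.** Let $C$ be closed and convex and let $y_0\in C$. A sequence of unit functionals is *almost normal* to $C$ at $y_0$ if
$$\sup_{c\in C}y_n^*(c-y_0)\to0 .$$
The set $C$ is *sequentially normally compact* (SNC) at $y_0$ if no such sequence is weak\* null. By the Brøndsted–Rockafellar theorem, this agrees for convex sets with the definition in [12].

By [4, Theorem 2.5], $C$ is *compactly epi-Lipschitzian* (CEL) if and only if $C+\Sigma$ has nonempty interior for some compact convex set $\Sigma$. Equivalently, the affine hull of $C$ is closed and of finite codimension, and $C$ has nonempty interior in it.

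3. **Weak\* null sequences.** If $(y_n^*)$ is a weak\* null sequence of unit functionals and $D\subset Y$, then

$$\limsup_n\ \sup_{d\in D}y_n^*(d)\le0\quad\Longrightarrow\quad\operatorname{int}D=\emptyset . \tag{2}$$

Indeed, if $y+rU_Y\subset D$, the supremum is at least $y_n^*(y)+r$, which tends to $r$.

The next lemma goes back to Johnson and Rosenthal [10].

LEMMA 1.2. *Every weak\* null sequence of unit functionals has a subsequence $(y_n^*)$ for which there are $u_n\in Y$ with $\|u_n\|\le6$ and $y_k^*(u_n)=\delta_{kn}$.*

Proof. For a finite dimensional subspace $F\subset Y'$ we have $\liminf d(y_n^*,F)\ge1/2$. Otherwise, along a subsequence, $\|y_n^*-f_n\|\le c<1/2$ with $f_n\to f$ in $F$. Weak\* lower semicontinuity of the norm gives $\|f\|\le c$, and so $1\le2c$, a contradiction.

The number $d(y_n^*,F)$ is the norm of $y_n^*$ on the common kernel of $F$. Hence we can choose inductively a subsequence and vectors $v_n\in3U_Y$ such that
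$$y_n^*(v_n)=1,\qquad y_k^*(v_n)=0\ \ (k<n),\qquad |y_k^*(v_n)|\le2^{-k}\ \ (k>n).$$
For $\xi\in\ell^1$ put $G\xi=\sum\xi_nv_n$ and $W\xi=(y_k^*(G\xi))_k$. Then $\|W-I\|\le1/2$ on $\ell^1$. Take $u_n=GW^{-1}e_n$, where $e_n$ are the unit vectors. ∎

THEOREM 1.3 ([8, Theorem 1]). *If $Y'$ has an infinite dimensional closed subspace containing no weak\* null sequence of unit functionals, then $Y$ contains an isomorphic copy of $\ell^1$.*

The other classical theorems on Banach spaces used below can be found in [6, 11].

**II. The problem and its regularity conditions.** Let $B\subset X$ and $C\subset Y$ be nonempty, closed and convex. Let $A$ be an open neighborhood of $0$ in a finite dimensional space. For continuously differentiable $f\colon X\times A\to\mathbb R$ and $g\colon X\times A\to Y$, consider

$$(\mathscr P_a)\qquad\text{minimize } f(x,a)\quad\text{subject to } x\in B,\ \ g(x,a)\in C .$$

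Denote its feasible set by $S(a)$ and its extremal value by $f_{\inf}(a)$, with $\inf\emptyset=+\infty$. For $x_0\in S(0)$ put $y_0=g(x_0,0)$ and $\Lambda=g'_x(x_0,0)$. The conditions of [14, 16] are

$$(R^r)\qquad \Lambda(T^r_{x_0}B)-T^r_{y_0}C=Y,$$
$$(R)\qquad \Lambda(T_{x_0}B)-T_{y_0}C=Y,$$
$$(L)\qquad T_{x_0}S(0)=T_{x_0}B\cap\Lambda^{-1}(T_{y_0}C),$$

where $T_{x_0}S(0)$ is the contingent cone. They are defined in the same way at points of $S(a)$. The set of Kuhn–Tucker vectors is
$$K(x_0)=\{y^*\in N_{y_0}C:\ 0\in f'_x(x_0,0)+y^*\circ\Lambda+N_{x_0}B\}.$$
The feasible set is *stable* at $x_0$ if $d(x_0,S(a))\to0$ as $a\to0$.

PROPOSITION 2.1 ([16, 18, 21]; see also [1]). *If $(R^r)$ holds at $x_0$, then $(L)$ holds and $d(x_0,S(a))=O(\|a\|)$. If moreover $x_0$ solves $(\mathscr P_0)$, then $K(x_0)\ne\emptyset$ and $f_{\inf}(a)\le f_{\inf}(0)+O(\|a\|)$.*

**III. Conically null sequences.** With a sequence $(y_n^*)$ of unit functionals we associate the increasing closed convex cones
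$$H_N=\{y\in Y:\ y_n^*(y)\le0\ \text{ for all }n\ge N\}.$$
We call the sequence *conically null* if $\bigcup_NH_N$ is dense in $Y$. This property passes to subsequences. It implies weak\* convergence to $0$, because the inequality $\limsup y_n^*(y)\le0$ extends from a dense set to all of $Y$ and can be applied to $\pm y$.

LEMMA 3.1. *If $\|y_n^*\|=1$ and $\sum_ny_n^*(y)^+<\infty$ for all $y$ in a dense set, then some subsequence is conically null.*

Proof. The argument just given shows that the sequence is weak\* null. Pass to the subsequence of Lemma 1.2. For $y$ in the dense set, the vectors $y-\sum_{n\ge N}y_n^*(y)^+u_n$ belong to $H_N$ and converge to $y$. ∎

The following lemma is fundamental for the rest of the paper.

LEMMA 3.2. *Let $y_0$ be any point of $C$. Condition $(Q)$ fails if and only if some conically null sequence is almost normal to $C$ at $y_0$.*

Proof. Suppose $(Q)$ fails. Then there are a closed convex set $D\supset C$ with empty interior and a point $d_0\in D$ with $T_{d_0}D=Y$. Apply (1) at the point $(y_0+d_0)/2$ with $\varepsilon=2^{-n-1}$. Testing the resulting functionals on $(c+d_0)/2$ and $(y_0+d)/2$, we get
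$$y_n^*(c-y_0)\le2^{-n}\quad(c\in C),\qquad y_n^*(d-d_0)\le2^{-n}\quad(d\in D).$$
By the first inequality the sequence is almost normal. By the second, Lemma 3.1 applies with the dense set $T^r_{d_0}D$.

Conversely, given such a sequence, put $\varepsilon_n=2^{-n}+\sup_{c\in C}y_n^*(c-y_0)$ and
$$D=\{y:\ y_n^*(y-y_0)\le\varepsilon_n\text{ for all }n\}\supset C .$$
Since all $\varepsilon_n$ are positive, $T^r_{y_0}D$ contains every $H_N$, so $T_{y_0}D=Y$. Since $\varepsilon_n\to0$, the point $y_0$ is not interior to $D$. ∎

THEOREM 3.3. *The dual of every infinite dimensional Banach space $Y$ contains a conically null sequence.*

Proof. *Case 1: some weak\* null sequence in $Y'$ is not weakly null.* After passing to a subsequence and normalizing, we have a weak\* null sequence of unit functionals, a unit $y^{**}\in Y''$ and $c>0$ with $y^{**}(y_n^*)\ge c$ for all $n$. Hence

$$\Big\|\sum\alpha_ny_n^*\Big\|\ge c\|\alpha\|_1\qquad\text{for all }\alpha\in\ell^1,\ \alpha\ge0. \tag{3}$$

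Define $J\colon Y\to c_0$ by $Jy=(y_n^*(y))_n$. Let $W=JU_Y-c_0^+$, where $c_0^+$ is the cone of nonnegative sequences.

If $\xi\in c_0\setminus\operatorname{cl}W$, there is $\alpha\in\ell^1$ with $\alpha(\xi)>\sup_W\alpha$. Finiteness of the supremum forces $\alpha\ge0$, and the supremum then equals $\|\sum\alpha_ny_n^*\|$. By (3), $\|\xi\|>c$. Thus $\operatorname{cl}W$ contains the ball of radius $c$ about $0$. By Lemma 1.1, $W$ contains the open ball of that radius.

Now let $y\in Y$ and $\varepsilon>0$. For large $N$ the sequence
$$\xi=(0,\dots,0,y_N^*(y),y_{N+1}^*(y),\dots),$$
which has $N-1$ initial zeros, has norm less than $c\varepsilon$. So there is $v\in\varepsilon U_Y$ with $Jv\ge\xi$. Then $y-v\in H_N$. Hence $(y_n^*)$ is conically null.

*Case 2: every weak\* null sequence in $Y'$ is weakly null.* Such a space is known to have an infinite dimensional separable quotient $Y/V$. We recall the argument.

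If $Y$ is reflexive, let $V$ be the common kernel of a separable infinite dimensional subspace of $Y'$.

If $Y$ is not reflexive, $Y'$ has a bounded sequence without weakly convergent subsequences. Weakly Cauchy sequences in $Y'$ converge weak\*, hence weakly. By Rosenthal's theorem, $Y'$ therefore contains $\ell^1$. In this subspace weak\* null sequences are weakly null, hence norm null by Schur's theorem. Theorem 1.3 gives a copy of $\ell^1$ in $Y$. An operator from this copy onto $\ell^2$ is $2$-summing by Grothendieck's theorem, so it extends to $Y$. Let $V$ be the kernel of the extension.

In both situations choose $(v_n)$ with dense image in $Y/V$, and unit functionals $y_n^*$ vanishing on $V+\operatorname{span}\{v_1,\dots,v_n\}$. This sequence is conically null. ∎

Remark 3.4. If one requires $\sum|y_n^*(y)|<\infty$ on a dense set, the existence of such a sequence of unit functionals is equivalent to the existence of an infinite dimensional separable quotient [19, 20]. Case 1 avoids this difficulty because (3) is needed only for nonnegative coefficients. The division into cases is modelled on the proof of the Josefson–Nissenzweig theorem in [8] and [6].

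**IV. When $(R)$ can replace $(R^r)$.**

THEOREM 4.1. *Let $C$ be a closed convex subset of a Banach space $Y$ and let $y_0\in C$.*

(a) *Suppose $C$ satisfies $(Q)$. Then $(R)$ implies $(R^r)$ in every problem with this set $C$. It is even enough that the left-hand side of $(R)$ be dense in $Y$.*

(b) *Suppose $C$ does not satisfy $(Q)$. Then there is a problem with this set $C$, with $X=Y\times\mathbb R^2$, $A=\mathbb R$, linear $f$, affine $g$ and $g(0,0)=y_0$, such that:*

* *at every feasible point of every $(\mathscr P_a)$, condition $(R)$ holds and $(R^r)$ fails;*
* *$x_0=0$ solves $(\mathscr P_0)$, but $(L)$ fails there and $K(x_0)=\emptyset$;*
* *$S(a)=\emptyset$ for all $a>0$.*

Proof. (a) Put $B_0=(B-x_0)\cap U_X$ and $D=\operatorname{cl}(C-\Lambda B_0)\supset C$. The closed convex cone $T_{y_0}D$ contains $T_{y_0}C-\Lambda(T_{x_0}B)$, so it equals $Y$. By $(Q)$ and Lemma 1.1, $y_0$ is interior to $C-\Lambda B_0$. This gives $(R^r)$.

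(b) *Construction.* Take the sequence given by Lemma 3.2. We pass to a subsequence, with its own cones $H_N$, such that

$$y_n^*(c-y_0)\le2^{-n}\qquad(c\in C), \tag{4}$$

and such that for every $N$ and every $z^*\in\operatorname{span}\{y_n^*:n<N\}$,

$$z^*(v)\le-\tfrac12\|z^*\|\qquad\text{for some }v\in H_N\cap U_Y. \tag{5}$$

To arrange (5), suppose that $N-1$ terms have been chosen. The unit sphere of their span is compact, so finitely many vectors $v\in U_Y$ suffice for the inequality in (5). By density they can be taken in one of the cones of the original sequence. All further terms are then chosen beyond the index of that cone.

By the uniform boundedness principle, after a change of sign if necessary, there is $w\in Y$ with $\sup_n2^ny_n^*(w)=+\infty$. Define a lower semicontinuous convex function by
$$\psi(y)=\sum_n4^n\big(y_n^*(y)^+\big)^2\in[0,+\infty].$$
For $x=(y,r,s)$ put
$$B=\{x:\ \psi(y)\le r,\ s\ge0\},\qquad f(x,a)=-s,\qquad g(x,a)=y_0-y+(s+a)w .$$

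*Condition $(R)$.* Let $\psi(y)\le r$, and let $T$ be the tangent cone to the epigraph of $\psi$ at $(y,r)$. We claim that $T$ projects onto $Y$.

Let $z_N^*$ be the derivative at $y$ of the sum of the first $N-1$ terms of $\psi$. It lies in $\operatorname{span}\{y_n^*:n<N\}$. The remaining terms do not increase in a direction $v\in H_N$, so
$$\psi(y+tv)\le\psi(y)+tz_N^*(v)+o(t)\qquad(t\downarrow0).$$
Hence $(v,\rho)\in T$ whenever $v\in H_N$ and $\rho\ge z_N^*(v)$.

If $\|z_N^*\|\le\kappa$ for all $N$, then $(v,\kappa\|v\|)\in T$ for a dense set of $v$, and so for all $v$.

If $(z_N^*)$ is unbounded, (5) gives $v_N\in H_N\cap U_Y$ with $(2v_N/\|z_N^*\|,-1)\in T$ whenever $z_N^*\neq0$. Hence $(0,-1)\in T$. Since $T$ is a convex cone, $(v,0)\in T$ for $v\in\bigcup H_N$, and so for all $v$.

This proves the claim. It follows that $\Lambda(T_xB)=Y$ for every $x\in B$, so $(R)$ holds at all feasible points.

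*Failure of $(R^r)$.* At a feasible point of $(\mathscr P_a)$, the left-hand side of $(R^r)$ is $\operatorname{cone}(g(B,a)-C)$. On $B$ we have $y_n^*(y)\le2^{-n}\sqrt r$. Together with (4), this shows that the cone lies in the union of the closed sets
$$\{v:\ -y_n^*(v)\le k\,(2^{-n}+|y_n^*(w)|)\text{ for all }n\},\qquad k=1,2,\dots$$
They have empty interior by (2). By Baire's theorem the cone is not $Y$.

*The remaining assertions.* If $(y,r,s)\in S(a)$, then (4) gives
$$(s+a)\,2^ny_n^*(w)\le1+\sqrt r\qquad\text{for all }n,$$
so $s+a\le0$. Therefore $S(a)=\emptyset$ for $a>0$, and $s=0$ on $S(0)$. In particular, $0$ solves $(\mathscr P_0)$.

By the claim, $h=(w,\rho,1)\in T_0B$ for some $\rho$. We have $\Lambda h=0$, but $h\notin T_0S(0)$, so $(L)$ fails. A Kuhn–Tucker vector would give $f'_x(0,0)h\ge0$, whereas $f'_x(0,0)h=-1$. ∎

Theorem 4.1 and Proposition 2.1 give the following.

COROLLARY 4.2. *Fix $C$ and $y_0\in C$. Consider all problems with this set $C$, and all solutions $x_0$ of $(\mathscr P_0)$ at which $g(x_0,0)=y_0$ and $(R)$ holds. Each of the following properties holds in all these cases if and only if $C$ satisfies $(Q)$:*

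(i) *condition $(R^r)$;*

(ii) *condition $(L)$;*

(iii) *$K(x_0)\ne\emptyset$;*

(iv) *the feasible set is stable at $x_0$;*

(v) *the upper Dini derivative of $f_{\inf}$ at $0$ is less than $+\infty$ in every direction.*

Statement (iv) of the next corollary shows that finite dimensionality is also necessary in [14, Proposition 1.4].

COROLLARY 4.3. *For a Banach space $Y$ the following are equivalent:*

(i) *$Y$ is finite dimensional;*

(ii) *$(R)$ implies $(R^r)$ in every problem with range space $Y$;*

(iii) *every boundary point of every closed convex subset of $Y$ has a nonzero normal;*

(iv) *every closed convex process $F$ from $Y$ into $\mathbb R$ whose conjugate satisfies $F^*(0)=\{0\}$ has $\operatorname{dom}F=Y$.*

Proof. The set $F^*(0)$ is the polar of $\operatorname{dom}F$. In finite dimensions a dense convex cone is the whole space, so (i) implies the other statements.

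Let $Y$ be infinite dimensional and take $(y_n^*)$ from Theorem 3.3. By Lemma 3.2, the set $\{0\}$ does not satisfy $(Q)$. So (iii) fails, and (ii) fails by Theorem 4.1. The closed convex process
$$F(y)=\{r:\ r\ge2^ny_n^*(y)\text{ for all }n\}$$
has a domain containing $\bigcup H_N$, so $F^*(0)=\{0\}$. By the uniform boundedness principle this domain is not $Y$. ∎

**V. Comparison with normal compactness.** A space $Y$ is *weakly Lindelöf determined* if it has a subset $\Gamma$ with dense linear span such that each $y^*\in Y'$ is nonzero at only countably many points of $\Gamma$. Separable, reflexive and, more generally, weakly compactly generated spaces have this property [9].

THEOREM 5.1. *For a closed convex set $C\subset Y$ and any $y_0\in C$,*
$$\text{CEL}\ \Longrightarrow\ \text{SNC at }y_0\ \Longrightarrow\ (Q).$$
*The three properties are equivalent if $C$ has a quasi-relative interior point, or if $Y$ is weakly Lindelöf determined.*

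Proof. The first implication is well known. It follows from (2) applied to $C-y_0+\Sigma$, since a weak\* null sequence converges uniformly on compact sets. The second follows from Lemma 3.2.

Suppose $(Q)$ holds and $E=T_{\bar y}C$ is a subspace. If $Y/E$ were infinite dimensional, Theorem 3.3 would give a conically null sequence on it. Composed with the quotient map, which is open, this sequence would be conically null on $Y$ and would vanish on $C-\bar y$. This contradicts Lemma 3.2.

So $E$ has a finite dimensional complement. Let $\Sigma$ be the unit ball of that complement. The closed convex set $C+\Sigma$ has tangent cone $Y$ at $\bar y$. By $(Q)$ it has nonempty interior, so $C$ is CEL.

Now let $Y$ be weakly Lindelöf determined and suppose $C$ is not CEL. We choose $y_n^*$ inductively, enumerating the support of each in $\Gamma$. Let $\Gamma_n$ consist of $0$ and the first $n$ points (or all, if there are fewer) of each of the supports of $y_1^*,\dots,y_{n-1}^*$. The closed convex set $C+\operatorname{conv}(\Gamma_n\cup-\Gamma_n)$ has empty interior. By (1), there is a unit $y_n^*$ such that
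$$y_n^*\le2^{-n}\ \text{ on }C-y_0,\qquad |y_n^*|\le2^{-n}\ \text{ on }\Gamma_n .$$
Each point of $\Gamma$ is either annihilated by all $y_n^*$ or belongs to $\Gamma_n$ for all large $n$. Hence $\sum|y_n^*(y)|<\infty$ on the span of $\Gamma$. By Lemmas 3.1 and 3.2, $(Q)$ fails. ∎

The equivalence of CEL and SNC, in a class of spaces containing the weakly compactly generated ones, is due to Fabian and Mordukhovich [7]. They also showed that the first implication cannot be reversed in general. The second cannot be reversed either.

Put $\Phi(0)=0$ and $\Phi(t)=t^2\exp(1-1/t)$ for $t>0$. This function is convex and increasing, $\Phi(1)=1$, and

$$\Phi(\lambda t)\le\lambda^2\Phi(t)\quad(0\le\lambda\le1),\qquad \Phi(t/2)\le\exp(-1/t)\,\Phi(t). \tag{6}$$

Let $\ell^\Phi$ be the Orlicz sequence space whose unit ball is $\{y:\varrho(y)\le1\}$, where $\varrho(y)=\sum_i\Phi(|y_i|)$.

THEOREM 5.2. *The cone $C$ of nonpositive sequences in $\ell^\Phi$ satisfies $(Q)$ and is SNC at none of its points. The space $L^\infty[0,1]$ also contains a closed convex cone with these properties.*

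Proof. Elements of $\ell^\Phi$ tend to zero, and the coordinate functionals have norm one. So these functionals are weak\* null and almost normal to $C$ at every point. Thus $C$ is nowhere SNC.

Suppose $(Q)$ fails. By Lemma 3.2 there is a conically null sequence $(y_n^*)$ whose terms we may take to be bounded above on $C$. They are therefore positive functionals.

If $u_1,\dots,u_m\ge0$ lie in the unit ball, then (6) shows that their coordinatewise maximum has norm at most $\sqrt m$. This has two consequences. First, every positive functional satisfies $y^*(e_i)\to0$. Second, a sum of $m$ positive unit functionals has norm at least $\sqrt m$, as one sees by evaluating it on the maximum of $m$ nonnegative almost norming vectors.

Fix $N$, and take $m$ with $\sqrt m\ge8/\Phi(1/N)$. By weak\* convergence and the first consequence, we can choose $N\le n_1<\dots<n_m$ and $0=i_0<i_1<\dots<i_m$ such that
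$$y_{n_j}^*(e_i)\le1/m\qquad\text{for }i\notin(i_{j-1},i_j].$$
Then $z_N^*=\sum_jy_{n_j}^*$ satisfies $z_N^*(e_i)\le2$ for all $i$, and $\|z_N^*\|\ge\sqrt m$.

Choose $u\ge0$ with $\varrho(u)\le1$ and $z_N^*(u)\ge\frac34\|z_N^*\|$. At most $1/\Phi(1/N)$ coordinates of $u$ exceed $1/N$, and none exceeds $1$. Replacing these coordinates by zero lowers $z_N^*(u)$ by at most $2/\Phi(1/N)\le\frac14\|z_N^*\|$. Let $w_N$ be one half of the resulting vector. Using (6), we get
$$z_N^*(w_N)\ge\tfrac14\|z_N^*\|,\qquad \varrho(w_N)\le\exp(-N).$$

The coordinatewise supremum $w=\sup_Nw_N$ satisfies $\varrho(w)\le\sum_N\exp(-N)<1$, so $w\in\ell^\Phi$. By positivity, $z_N^*(w)\ge\frac14\|z_N^*\|$, while $z_N^*\le0$ on $H_N$. Hence $d(w,H_N)\ge1/4$ for all $N$. This contradicts the density of $\bigcup H_N$, and $(Q)$ is proved.

For the last assertion, let $M$ be the Young conjugate of $\Phi$. By (6), $M(t)/t^2$ is nonincreasing. For such an Orlicz function, $\ell^M$ embeds isomorphically in $L^1[0,1]$ by [5], and its dual is isomorphic to $\ell^\Phi$ by [11, Section 4.b]. So there is a bounded linear surjection $q\colon L^\infty[0,1]\to\ell^\Phi$.

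The coordinate functionals composed with $q$ have norms bounded away from zero. They show that $q^{-1}(C)$ is nowhere SNC. A closed convex set $D\supset q^{-1}(C)$ is invariant under translations by $\ker q$. Hence $D=q^{-1}(qD)$, where $qD\supset C$ is closed and convex. If $T_yD$ is the whole space, so is $T_{qy}(qD)$. Then $qy\in\operatorname{int}qD$, and so $y\in\operatorname{int}D$. ∎

**VI. Problems with $B=X$ and conclusions.** If only $B=X$ is allowed, $(Q)$ remains sufficient but is no longer necessary, as $C=\{0\}$ shows. The answer then depends on the position in $Y$ of the subspace $E=\operatorname{cl}\operatorname{span}(C-C)$.

THEOREM 6.1. *Let the closed convex set $C$ have a quasi-relative interior point. The following are equivalent:*

(i) *$(R)$ implies $(R^r)$ at all feasible points of all problems with this set $C$ and with $B=X$;*

(ii) *$C+V$ has nonempty interior for every closed subspace $V$ with $V+E=Y$.*

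Proof. Assume (i). Let $\bar y$ be a quasi-relative interior point, so that $T_{\bar y}C=E$. For $X=V$ and $g(x,a)=\bar y+x$, condition $(R)$ holds at $0$. By $(R^r)$ the set $C-\bar y+U_V$ is absorbing. Baire's theorem and Lemma 1.1 give (ii).

Conversely, suppose that $(R)$ holds and $(R^r)$ fails at some point. Put $D=\operatorname{cl}(C-\Lambda U_X)$. Then $T_{y_0}D=Y$, and $y_0\notin\operatorname{int}D$ by Lemma 1.1. By (1) there are unit functionals with
$$y_n^*\le2^{-n}\ \text{ on }D-y_0 .$$
In particular $\|y_n^*\circ\Lambda\|\le2^{-n}$. The sequence is weak\* null because $T_{y_0}D=Y$. Pass to the subsequence of Lemma 1.2 and put
$$\Lambda_Nx=\Lambda x-\sum_{n\ge N}y_n^*(\Lambda x)\,u_n,\qquad V_N=\bigcap_{n\ge N}\ker y_n^* .$$
Then $\Lambda_NX\subset V_N$ and $\|\Lambda_N-\Lambda\|\to0$.

By $(R)$, the operator $(x,v)\mapsto\Lambda x+v$ maps $X\times E$ onto $Y$. Surjective operators form an open set, so $V_N+E=Y$ for large $N$. But $C-y_0+V_N$ has empty interior by (2). Thus (ii) fails. ∎

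COROLLARY 6.2. *Let $C$ be as in Theorem 6.1.*

(a) *If $E$ is complemented, then* (i) *holds if and only if $C$ has nonempty interior in its closed affine hull.*

(b) *If $C$ is compact, then* (i) *holds if and only if the inclusion $E\to Y$ is strictly cosingular, that is, every closed subspace $V$ with $V+E=Y$ has finite codimension.*

Proof. (a) For necessity, take a complement of $E$ as $V$. Sufficiency follows from the open mapping theorem applied to the sum map $E\times V\to Y$.

(b) If $V+E=Y$, the image of $C$ in $Y/V$ is a compact convex set with dense affine hull. It has nonempty interior exactly when $Y/V$ is finite dimensional. ∎

Remark 6.3. The inclusion of a reflexive subspace $E$ in $Y=C[0,1]$ is strictly cosingular, by an argument of Pełczyński [15]. Indeed, if $V+E=Y$, then $Y/V$ is reflexive. By the Dunford–Pettis property the image of $U_E$ in $Y/V$ is compact, and it is also a neighborhood of $0$.

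Thus, for $B=X$, conditions $(R)$ and $(R^r)$ differ for the Hilbert cube in $\ell^2$, but coincide for the same cube once $\ell^2$ is embedded in $C[0,1]$.

Two questions are not settled here. We do not know whether $(Q)$ and SNC can differ in an Asplund space. We also have no counterpart of Theorem 6.1 for sets without quasi-relative interior points, although the proof shows that (ii) still implies (i) for them.
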